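# Convexity Threshold for Smoothed Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed splitting method replaces the solutions of a SAT formula by nested subsets $B_\varepsilon$ of the unit cube and estimates their volumes. We determine when this continuous problem is tractable in the worst case. Fix finitely many closed monotone constraints that treat every value of at least $1/2$ as true, and apply them to $n$ variables and their negations. If all the constraints are convex, the volume can be approximated in polynomial time from membership tests, by the theorem of Dyer, Frieze and Kannan. We prove the converse: a single non-convex constraint, however close to convex, makes the volume NP-hard to approximate within a factor $e^{cn}$. It also makes the Gibbs sampler exponentially slow on some formulas. For the three smoothing functions proposed with the method, this gives the exact thresholds $1$, $1/2$ and $1/2$. For clauses with two or three literals, at relative distance $\delta\le 1/2$ below the threshold, the optimal running time is $e^{\Theta(\delta n)}$ up to polynomial factors, assuming the randomized Gap Exponential Time Hypothesis. Under the same hypothesis the critical window has width of order $(\log n)/n$.

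**Keywords.** Counting, Smoothed Splitting, Volume, Convexity, Gibbs Sampler, Inapproximability.

## 1 Introduction: When Does Smoothing Help?

This paper identifies the smoothings of a counting problem that make it computationally easy. The question comes from the *smoothed splitting method* (SSM) of Cérou, Guyader, Rubinstein and Vaisman [4], which is motivated by the expectation that continuous sets are more manageable than discrete ones.

We first recall the method. To count the solutions of a SAT formula with $n$ variables, SSM proceeds as follows:

1. Replace each Boolean variable by a number in $[0,1]$, and give a literal of value $t$ a degree of truth $g_\varepsilon(t)$.
2. Let $B_\varepsilon\subset[0,1]^n$ be the set where the degrees of truth in every clause add up to at least 1. The number of solutions is $2^n\operatorname{vol}(B_0)$.
3. Lower $\varepsilon$ to 0 in steps, estimating each $\operatorname{vol}(B_\varepsilon)$ from the previous one with a Gibbs sampler.

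The first volume is trivial and the last is NP-hard to approximate, so tractability is lost somewhere in between. The analysis in [4] assumes perfect sampling at each level and therefore does not locate this point. We address two problems:

(i) Find all smoothings for which the volume can be approximated in polynomial time.

(ii) Find how fast the cost grows once $\varepsilon$ leaves the tractable range.

Convexity is sufficient in (i), by Dyer, Frieze and Kannan [8]. One might hope for more, since $B_\varepsilon$ is always star-shaped. Chandrasekaran, Dadush and Vempala [5] approximate the volume of a star-shaped body when its kernel carries an inverse polynomial fraction of that volume. Recently, Vempala and Wibisono [17] gave a sampler for non-convex bodies from a warm start, under isoperimetry and a volume growth condition.

On the negative side, Bringmann and Friedrich [3] proved inapproximability of the volume for particular non-convex intersections that encode Boolean clauses directly. Approximate counting with Boolean constraints was classified in [9]. Closest in spirit to our work is a theorem of Bodirsky, Jonsson and von Oertzen [2]: linear programming becomes NP-hard after adding a semi-algebraic relation that omits an interval between two of its rational points. Their reduction has linear equations and constants available to isolate the non-convex part. We have neither, and in our setting feasibility is trivial. To our knowledge, no converse of [8] that holds constraint by constraint was known.

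We show that convexity is also necessary in (i), unless NP = RP. Two ideas are borrowed. Replicating variables to turn counting into optimization is classical, see for example [12]. Gadgets with two symmetric optimal phases are standard for spin systems [15] and for valued constraints [16]. The new step is to obtain such a gadget from an arbitrary failure of convexity, using only Lebesgue measure and negation.

Section 2 defines the problem and lists the known results we use. Section 3 constructs the gadget. Section 4 answers (i), and Section 5 answers (ii) for the smoothing functions of [4]. Section 6 lists open questions, and the Appendix contains three volume estimates.

## 2 Presentation of the Smoothed Counting Problem

A *smoothed constraint* of arity $k$ is a nonempty closed set $K\subset[0,1]^k$ with two properties:

- **Monotonicity.** If $\mathbf t\in K$ and $\mathbf t\le \mathbf t'\in[0,1]^k$ coordinatewise, then $\mathbf t'\in K$.
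- **Saturation.** If $\mathbf t\in K$, then $(\min(t_i,1/2))_{i\le k}\in K$.

Let $\Gamma$ be a finite family of smoothed constraints. A *$\Gamma$-formula* $F$ on variables $x_1,\dots,x_n$ is a list of expressions $K(l_1,\dots,l_k)$, where $K\in\Gamma$ and the $l_i$ are literals of distinct variables. At a point $\mathbf y\in[0,1]^n$ the literals have values $y(x_j)=y_j$ and $y(\bar x_j)=1-y_j$. Put

$$B(F)=\{\mathbf y:\ (y(l_1),\dots,y(l_k))\in K\text{ for every }K(l_1,\dots,l_k)\text{ in }F\},\qquad \ell(F)=\operatorname{vol}B(F).$$

The set $B(F)$ is star-shaped about the centre of the cube.

The basic example is the $\varepsilon$-clause $\{\mathbf t:\sum_i g_\varepsilon(t_i)\ge1\}$. The three functions proposed in [4, (6)–(8)] are listed below, together with a number $\varepsilon_c$ that will turn out to be the threshold.

| Name | $g_\varepsilon(t)$ | $\varepsilon_c$ |
|---|---|---|
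| power | $\min(1,(2t)^{1/\varepsilon})$ | $1$ |
| ramp | $\min(1,(1-(1/2-t)/\varepsilon)_+)$ | $1/2$ |
| step | $\mathbb 1_{\{t\ge1/2-\varepsilon\}}$ | $1/2$ |

For a CNF formula smoothed in this way we write $B_\varepsilon(F)$ and $\ell_\varepsilon(F)$. The definition also covers smoothed constraints of 0–1 programs, $\sum_i a_ig_\varepsilon(t_i)\ge b$ with $a_i\ge0$ and $b\le\sum_i a_i$.

An algorithm *approximates $\ell$ within a factor $R$* if its output lies in $[\ell/R,R\ell]$ with probability at least $3/4$. An FPRAS achieves $R=1+\eta$ in time polynomial in $n$, the length of $F$ and $1/\eta$. In upper bounds, a membership test for $K$ counts as one operation. Our reductions do not use such tests.

One *update* of the Gibbs sampler redraws one coordinate from the uniform law on $B(F)$, conditionally on the other coordinates. The coordinate is chosen uniformly (random scan) or cyclically (systematic scan).

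We use the following known results.

- **(A)** Suppose a convex body in $[0,1]^n$ is given by membership tests and contains a known cube of fixed side. Then its volume has an FPRAS [8]. It can be sampled with total variation error $\eta$ in time polynomial in $n$ and $\log(1/\eta)$ [11].
- **(B)** On such a body, start the random scan Gibbs sampler from a law of density at most 2 with respect to the uniform law. It is within total variation distance $\eta$ of uniform after a number of updates polynomial in $n$ and $1/\eta$ [14, Theorem 1.1]; see also [10].
- **(C)** For some $\gamma_0>0$, it is NP-hard to estimate the independence number $\iota(G)$ of a 3-regular graph with $N$ vertices within additive error $\gamma_0N$ [6].
- **(D)** Call a 3-CNF formula with $m$ clauses *$\gamma$-far* if every assignment violates at least $\gamma m$ clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from $\gamma$-far ones [1].

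The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [7, 13] is used only in Section 5. We use it in this form: for some $\gamma,\kappa>0$, no randomized algorithm solves the problem in (D) in time $O(e^{\kappa m})$.

## 3 Switches from a Non-Convex Constraint

Fix a smoothed constraint $K$ of arity $k$. It is convenient to measure how far a literal is from being true, so we put

$$D=\{\alpha\in[0,1]^k:\ ((1-\alpha_i)/2)_{i\le k}\in K\}.$$

This set is compact, contains 0, and is closed under decreasing coordinates within $[0,1]^k$. Moreover, $\mathbf t\in K$ if and only if $((1-2t_i)_+)_{i\le k}\in D$. Since $t\mapsto(1-2t)_+$ is convex, convexity of $D$ implies convexity of $K$. Finally, define

$$\varphi(s,t)=-\log\frac{s+t}{2}\in[0,\infty],\qquad s,t\in[0,1].$$

### 3.1 Networks and their formulas

A *network* consists of:

- disjoint *cells*, each an ordered list of $k$ *nodes*;
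- one additional *ground node* $o$;
- *links* $e=(p,q)$ with real weights $w_e>0$, where $p$ belongs to a cell and $q$ is either $o$ or a node of another cell.

Parallel links are allowed, and every cell node must lie on a link. A *state* $\alpha$ assigns a number to each node, so that $\alpha_o=1$ and each cell carries a vector of $D$. Its *cost* is

$$H(\alpha)=\sum_{e=(p,q)}w_e\,\varphi(\alpha_p,\alpha_q).$$

Write $H^*$ for the minimum cost and $w_{\min}$ for the smallest weight.

**Algorithm 3.1. [Formula of a Network]** Given a network and an integer $M\ge1$, build a formula $F_M$ as follows:

1. For each link $e=(p,q)$, create $n_e=\lceil Mw_e\rceil+2$ variables. Put their positive literals in a set $\mathcal L_p$ and their negative literals in a set $\mathcal L_q$.
2. For each cell $(p_1,\dots,p_k)$, include all constraints $K(l_1,\dots,l_k)$ with $l_i\in\mathcal L_{p_i}$.

No link joins two nodes of one cell, so each constraint involves distinct variables.

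**Lemma 3.2.** *If $H^*<\infty$, then, with the product taken over the cell nodes,*

$$e^{-(M+3/w_{\min})H^*}\le\ell(F_M)\le e^{-MH^*}\prod_p|\mathcal L_p|.$$

*Proof.* For a state $\alpha$ and a link $e=(p,q)$, the interval

$$J_e(\alpha)=\left[\frac{1-\alpha_p}2,\ \frac{1+\alpha_q}2\right]$$

has length $e^{-\varphi(\alpha_p,\alpha_q)}$. Suppose the variables of each link $e$ lie in $J_e(\alpha)$. Then every literal in $\mathcal L_p$ has value at least $(1-\alpha_p)/2$, so all constraints hold. Since $n_e\le(M+3/w_{\min})w_e$, an optimal state gives the lower bound.

For the upper bound, choose a literal $l_p\in\mathcal L_p$ for each cell node. Consider the part of $B(F_M)$ where each $l_p$ has the smallest value in $\mathcal L_p$. These $\prod_p|\mathcal L_p|$ parts cover $B(F_M)$.

Within one part, fix the variables of the chosen literals and set $\alpha_p=(1-2y(l_p))_+$. The resulting section is empty unless $\alpha$ is a state. If $\alpha$ is a state, each remaining variable of a link $e$ lies in $J_e(\alpha)$. At most two variables of each link were fixed, so at least $Mw_e$ remain. The section is thus contained in a box of volume at most $e^{-MH(\alpha)}$. Integrating over the fixed variables and summing over the parts gives the bound. ∎

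### 3.2 The switch

Take two cells, carrying vectors $\alpha$ and $\beta$. Join their $i$-th nodes for $i$ in a set $I$, and join every node to the ground. With symmetric weights the cost is

$$E(\alpha,\beta)=\sum_{i\in I}w_i\,\varphi(\alpha_i,\beta_i)+\sum_{i=1}^k\mu_i\big(\varphi(\alpha_i,1)+\varphi(\beta_i,1)\big).\tag{1}$$

The first sum depends only on the midpoint of $\alpha$ and $\beta$. We shall choose the weights so that the best midpoint lies outside $D$, which forces the two cells to disagree.

**Lemma 3.3.** *Suppose that $K$ is not convex. Then there are a set $I$, positive weights $w_i,\mu_i$, an index $r\in I$ and numbers $0\le a<b\le1$ such that $E^*=\min_{D\times D}E$ is finite and every minimizer satisfies*

$$(\alpha_r,\beta_r)\in\{(a,b),(b,a)\}.$$

Both possibilities occur, by symmetry. We call this network a *switch*.

*Proof.* We first find a midpoint outside $D$ that maximizes a linear form with positive coefficients. The set $D$ is not convex, so pick $\mathbf u\in\operatorname{conv}D\setminus D$. For $s>0$, let $\mathbf v$ minimize

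$$f(\xi)=\sum_{i=1}^ke^{s(u_i-\xi_i)}$$

over $\operatorname{conv}D$. From $f(\mathbf v)\le f(\mathbf u)=k$ we get $v_i\ge u_i-(\log k)/s$ for all $i$. If $\mathbf v$ were in $D$, then $(\min(u_i,v_i))_i$ would be a point of $D$ within $(\log k)/s$ of $\mathbf u$ in every coordinate. As $D$ is closed, we can fix $s$ so large that $\mathbf v\notin D$.

The vector $\lambda=-\nabla f(\mathbf v)$ has positive coordinates. By first-order optimality, $\mathbf v$ maximizes $\lambda\cdot\xi$ over $\operatorname{conv}D$. Hence $\mathbf v$ lies in the convex hull of the compact set $R=\{\alpha\in D:\lambda\cdot\alpha=\lambda\cdot\mathbf v\}$, but not in $R$. A closed set containing all its midpoints is convex. So there are $\alpha^0,\beta^0\in R$ whose midpoint $\mathbf z$ is not in $R$, and therefore not in $D$.

Next we make $\mathbf z$ the only optimal midpoint. Put

$$I=\{i:z_i>0\},\qquad w_i^0=\lambda_iz_i,\qquad E_0(\alpha,\beta)=\sum_{i\in I}w^0_i\varphi(\alpha_i,\beta_i).$$

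If $\alpha,\beta\in D$ have midpoint $\xi$, then

$$E_0(\alpha,\beta)-E_0(\alpha^0,\beta^0)=\sum_{i\in I}\lambda_iz_i\log\frac{z_i}{\xi_i}\ \ge\ \sum_{i\in I}\lambda_i(z_i-\xi_i)\ \ge\ \lambda\cdot(\mathbf z-\xi)\ \ge\ 0.$$

Equality throughout forces $\xi_i=z_i$ for $i\in I$ and $\xi_i=0$ for $i\notin I$. A minimizer of $E_0$ in the compact set

$$Z=\{(\alpha,\beta)\in D\times D:\ \alpha_i=\beta_i\text{ for all }i\in I\}$$

would thus have $\alpha=\mathbf z\notin D$, which is impossible. Since $E_0$ is continuous with values in $[0,\infty]$, it follows that $\min_ZE_0>\min_{D\times D}E_0$.

For any $\eta>0$ and all positive $(w,\mu)$ close enough to $(w^0,0)$, we have $(1-\eta)E_0\le E\le(1+\eta)E_0+\eta$. Hence there is a nonempty open set of positive weights for which $E$ has no minimizer in $Z$.

Finally we choose generic weights. On the positive orthant, $E^*(w,\mu)$ is finite and is a minimum of linear functions. It is therefore concave, and differentiable almost everywhere. Fix a point of differentiability in the open set just found.

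Each minimizer $(\alpha,\beta)$ at this point defines, through (1), a linear function of the weights that lies above $E^*$ and touches it there. The coefficients of this function must equal the gradient of $E^*$. Consequently, for $i\in I$, the numbers

$$\alpha_i+\beta_i\qquad\text{and}\qquad(1+\alpha_i)(1+\beta_i)$$

are the same for all minimizers. They determine the unordered pair $\{\alpha_i,\beta_i\}$. No minimizer lies in $Z$, so for some $r\in I$ this pair consists of two different numbers $a<b$. ∎

## 4 Complexity Analysis of Smoothed Counting

### 4.1 The dichotomy

**Theorem 4.1.** *Let $\Gamma$ be a finite family of smoothed constraints. If every member of $\Gamma$ is convex, then:*

1. *Approximation scheme: $\ell(F)$ has an FPRAS.*
2. *Rapid mixing: if $\ell(F)>0$, the random scan Gibbs sampler, started from density at most 2, is within total variation distance $\eta$ of uniform after $\mathrm{poly}(n,1/\eta)$ updates.*

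*If some $K\in\Gamma$ is not convex, there are constants $c>0$ and $d$, depending only on $K$, such that:*

3. *Inapproximability: it is NP-hard to approximate $\ell(F)$ within a factor $e^{cn}$, even if $F$ uses only $K$ and each variable occurs at most $d$ times.*
4. *Slow mixing: for infinitely many $n$ there are a formula with $\ell(F)>0$ and an initial law of density at most 2 for which the Gibbs sampler, with either scan, is at total variation distance at least $1/2-2te^{-cn}$ from uniform after $t$ updates.*

Parts 1 and 2 follow readily from known results. The new content is in parts 3 and 4.

*Proof.* **Parts 1 and 2.** The set $B(F)$ is convex, so by (A) and (B) it suffices to find a cube inside it. Call position $i$ of $K$ *rigid* if $t_i\ge1/2$ for all $\mathbf t\in K$. By saturation and averaging, $K$ contains a point equal to $1/2$ at the rigid positions and at most $1/2-\sigma$ at the others, where $\sigma\in(0,1/2]$ depends only on $\Gamma$.

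If some variable occurs with both signs at rigid positions, then $\ell(F)=0$. Otherwise, restrict $y_j$ to $[1/2-\sigma,1/2]$ if $\bar x_j$ occurs at a rigid position, and to $[1/2,1/2+\sigma]$ if it does not. This cube lies in $B(F)$.

**Part 3.** Fix a switch. Since $ab<((a+b)/2)^2$, we have $\varphi(a,a)>2\varphi(a,b)-\varphi(b,b)$, where the left side may be infinite. We can therefore choose a finite $\theta>0$ such that

$$T:=\varphi(b,b)+2\Delta+\theta\le\varphi(a,a),\qquad\text{where }\Delta=\varphi(a,b)-\varphi(b,b)>0.$$

Define $h>0$ by $h(\varphi(a,1)-\varphi(b,1))=3\Delta+\theta$.

Let $G$ be a 3-regular graph with $N$ vertices. Give each vertex $v$ a switch $(\alpha^v,\beta^v)$, and consider the network with cost

$$H=A\sum_vE(\alpha^v,\beta^v)+U,\qquad U=\sum_{uv\text{ edge}}\varphi(\alpha^u_r,\alpha^v_r)+h\sum_v\varphi(\beta^v_r,1).$$

The constant $A$ is chosen below. Let $\widetilde U\le U$ be obtained by replacing $\varphi$ with the Lipschitz function $\min(\varphi,T)$ in the sum over edges.

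Suppose first that $(\alpha_r^v,\beta_r^v)$ equals $(a,b)$ on a set $S$ of vertices and $(b,a)$ elsewhere. An edge with $j$ ends in $S$ contributes $\varphi(b,b)+j\Delta+\theta\mathbb 1_{\{j=2\}}$ to $\widetilde U$. By the choice of $h$,

$$\widetilde U=C_0N-\theta\,(|S|-e(S)),\qquad C_0=\tfrac32\varphi(b,b)+h\varphi(a,1),\tag{2}$$

where $e(S)$ is the number of edges inside $S$. Deleting one end of each such edge shows that $|S|-e(S)\le\iota(G)$. A maximum independent set gives equality, and for it $U=\widetilde U$. Placing every switch at the corresponding minimizer, we obtain

$$H^*\le C_1N-\theta\,\iota(G),\qquad C_1=AE^*+C_0.\tag{3}$$

For a general state, let $\rho(\alpha,\beta)$ be the distance from $(\alpha_r,\beta_r)$ to $\{(a,b),(b,a)\}$. Round each pair to the nearer of these two points and apply (2). Since the degrees are bounded,

$$U\ge\widetilde U\ge C_0N-\theta\,\iota(G)-\Lambda\sum_v\rho(\alpha^v,\beta^v),$$

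with a constant $\Lambda$ independent of $G$ and $A$.

Put $\eta=\gamma_0\theta/4$. By Lemma 3.3, $E-E^*$ is bounded away from zero on the compact set $\{\Lambda\rho\ge\eta\}$. So we can fix $A>0$ such that $A(E-E^*)\ge\Lambda\rho-\eta$ on all of $D\times D$. Then

$$H^*\ge C_1N-\theta\,\iota(G)-\eta N.\tag{4}$$

Now apply Algorithm 3.1. The weights belong to a finite set independent of $G$. There are $2kN$ cell nodes, each with $|\mathcal L_p|=O(M)$, and $H^*\le C_1N$. By Lemma 3.2,

$$\left|-\frac1M\log\ell(F_M)-H^*\right|=O\!\left(\frac{\log M}{M}\right)N.$$

Fix $M$, independently of $G$, so that this is at most $\eta N$. Then $F_M$ has $n=\nu N$ variables for a constant $\nu$, and each variable occurs a bounded number of times. The finitely many integers $n_e$ are constants of the reduction, so $F_M$ is built in polynomial time.

Let $c=M\eta/\nu$. By (3) and (4), an estimate of $\ell(F_M)$ within a factor $e^{cn}$ determines $\iota(G)$ within $3\eta N/\theta=\frac34\gamma_0N$. Fixed rational approximations of $C_1$ and $\theta$ keep the error below $\gamma_0N$. Part 3 now follows from (C).

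**Part 4.** Apply Algorithm 3.1 to a single switch and let $M\to\infty$, so that $n=\Theta(M)$. Let $\pi$ be the uniform law on $B(F_M)$. Let $e$ be the link joining the two $r$-th nodes, and let $Y$ be the average of its $n_e$ variables.

Reflect all variables on links between the two cells by $y\mapsto1-y$, and exchange the variables of corresponding ground links. This map preserves $\pi$ and sends $Y$ to $1-Y$. Hence $\pi(Y>1/2)=1/2$.

Put $u=(b-a)/16$ and $\Sigma=\{|Y-1/2|\le u\}$, and take $M$ so large that $2/n_e\le u$. We bound the volume of $\Sigma$ inside each box from the proof of Lemma 3.2. There are two cases.

- If $|\alpha_r-\beta_r|\le12u$, then Lemma 3.3 and compactness give $E(\alpha,\beta)\ge E^*+\zeta$ for a constant $\zeta>0$. The whole box has volume at most $e^{-M(E^*+\zeta)}$.
- Otherwise, the centre of $J_e$ is at distance at least $3u$ from $1/2$. The average of the unfixed variables of $e$ is within $2/n_e$ of $Y$, so on $\Sigma$ it deviates from that centre by at least $u$. By Hoeffding's inequality, $\Sigma$ occupies a fraction at most $2e^{-2u^2Mw_r}$ of the box, whose volume is at most $e^{-ME^*}$.

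There are $O(M^{2k})$ parts, and by Lemma 3.2, $\ell(F_M)$ is at least a constant times $e^{-ME^*}$. Decreasing $c$ if necessary, we get $\pi(\Sigma)\le e^{-cn}$ for large $M$.

Start the sampler from $\pi(\,\cdot\mid Y>1/2)$. Every update preserves $\pi$, so the density stays at most 2. An update changes $Y$ by at most $1/n_e\le u$, so the chain must visit $\Sigma$ before it leaves $\{Y>1/2\}$. The probability of leaving within $t$ updates is therefore at most $2te^{-cn}$, which proves part 4. ∎

**Corollary 4.2.** *Fix $k\ge2$, $\varepsilon>0$ and one of the three smoothing functions. For formulas with $k$ literals per clause, parts 1 and 2 of Theorem 4.1 hold if $\varepsilon\ge\varepsilon_c$, and parts 3 and 4 hold if $\varepsilon<\varepsilon_c$.*

*Proof.* For $\varepsilon\ge\varepsilon_c$ the function $g_\varepsilon$ is concave, so the clause is convex. For $\varepsilon<\varepsilon_c$, let $\tau=1/2$ for the power and the ramp, and $\tau=1/2-\varepsilon$ for the step. Then $g_\varepsilon(0)=0$, $g_\varepsilon(\tau)=1$ and $g_\varepsilon(\tau/2)<1/2$. The clause thus contains $(\tau,0,0,\dots)$ and $(0,\tau,0,\dots)$ but not their midpoint. ∎

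### 4.2 Remarks and comments

**The tightest tractable smoothing.** Suppose a convex smoothed clause accepts whenever one literal is at least $1/2$. By convexity and monotonicity it contains $\{\sum_it_i\ge1/2\}$, which is exactly the power clause and the ramp clause at $\varepsilon_c$. These two functions therefore reach the smallest tractable relaxation of a clause. The step function is tractable only while it imposes no constraint at all.

**Length of the tractable phase.** With three literals per clause, every such convex relaxation contains $[1/6,5/6]^n$. Its volume is at least $(2/3)^n$, whereas one solution has volume $2^{-n}$. In the run reported in Table 4 of [4], only the first 3 of the 28 levels lie in the convex range. Our statements concern the worst case, and do not conflict with the good performance observed there.

**Negations are essential.** The smoothed constraint $(1-t_1)(1-t_2)\le1/2$ is not convex. On formulas without negations, however, the substitution $s_j=-\log(1-y_j)$ turns $\ell(F)$ into the integral of $e^{-\sum_js_j}$ over a polyhedron, which has an FPRAS [11]. Theorem 4.1 shows that such hidden convexity cannot yield an algorithm once negations are allowed, unless NP = RP.

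## 5 The Critical Window

We now consider the three smoothing functions at the level

$$\varepsilon=(1-\delta)\,\varepsilon_c,\qquad \delta\in(0,1/2]\text{ rational}.$$

**Theorem 5.1.** *For each of the three smoothing functions, and for formulas with two or three literals per clause, the following hold.*

1. *Upper bounds: $\ell_\varepsilon(F)$ can be approximated within a factor $2e^{2\delta n}$ in polynomial time, and within a factor $1+\eta$ in time $e^{2\delta n}\,\mathrm{poly}(n,1/\eta)$.*
2. *Approximation factor: there is an absolute constant $c>0$ such that, for every fixed $\delta$, approximation within a factor $e^{c\delta n}$ is NP-hard.*
3. *Running time: under Gap-ETH there is $c'>0$ such that, for every fixed $\delta$, approximation within a factor 2 is impossible in time $O(e^{c'\delta n})$.*
4. *Window: let $\delta=\delta_n$ be computable in time $\mathrm{poly}(n)$. If $n\delta_n=O(\log n)$, there is an FPRAS. If $n\delta_n/\log n\to\infty$, then under Gap-ETH no polynomial-time algorithm approximates $\ell_\varepsilon(F)$ within a factor 2.*

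The compactness arguments of Section 3 give no rate in $\delta$, so the lower bounds rest on explicit constructions.

**Proposition 5.2.** *For every $\gamma>0$ there is an integer $L$ with the following property, for all three functions and all $\delta$. From a 3-CNF formula $\Phi$ with $m$ clauses one can compute, in time polynomial in $m/\delta$ and the bit length of $\delta$, a number $V>0$ and a formula $F$ with $n\le7Lm/\delta$ variables and two or three literals per clause, such that*

$$\ell_\varepsilon(F)\ge V\ \text{ if $\Phi$ is satisfiable},\qquad \ell_\varepsilon(F)\le ne^{-m}V\ \text{ if $\Phi$ is $\gamma$-far}.$$

*Proof of Theorem 5.1.* For all $t\in[0,1]$,

$$g_\varepsilon\big(\tfrac12+(1-\delta)(t-\tfrac12)\big)\ge g_{\varepsilon_c}(t).$$

This is an equality for the ramp and the step, and is Bernoulli's inequality for the power. Shrinking $B_{\varepsilon_c}$ about the centre by the factor $1-\delta$ thus maps it into $B_\varepsilon\subset B_{\varepsilon_c}$. Hence

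$$e^{-2\delta n}\le(1-\delta)^n\le\ell_\varepsilon/\ell_{\varepsilon_c}\le1.$$

The volume $\ell_{\varepsilon_c}$ has an FPRAS. By (A), the ratio can be estimated from $O(e^{2\delta n}/\eta^2)$ nearly uniform points of $B_{\varepsilon_c}$. This proves part 1 and the first claim of part 4.

For fixed $\delta$ and large $m$, the two cases of Proposition 5.2 differ by a factor at least $e^{m/2}$. An approximation within a factor $e^{m/5}$ separates them. Since $\delta n\le7Lm$, part 2 follows from (D) with $c=1/(35L)$. Part 3 follows with $c'=\kappa/(14L)$, where $\gamma$ and $\kappa$ now come from Gap-ETH.

Finally, suppose $n\delta_n/\log n\to\infty$. Given $m$, let $n$ be the least integer with $n\delta_n\ge7Lm$. Minimality gives $\log n=o(m)$. Apply Proposition 5.2 with $\delta=\delta_n$, and add unused variables to reach exactly $n$. A polynomial-time approximation within a factor 2 would solve the problem in (D) in time $e^{o(m)}$, contradicting Gap-ETH. ∎

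It remains to prove Proposition 5.2. Repeating literals if needed, assume that $\Phi$ has exactly three literal *occurrences* per clause, and let $N=3m$. Two occurrences *conflict* if they are complementary literals. Each occurrence receives a *block* of $M=\lceil L/\delta\rceil$ new variables, where $L\ge8$ is large in terms of $\gamma$. Note that $2L\le M\le2L/\delta$ and $NM+1\le7Lm/\delta$.

### 5.1 First function: the step

This case is the classical replication argument for independent sets, as in [12]. Join two occurrences if they conflict or lie in the same clause. The resulting graph $G$ has $\iota(G)=m$ if $\Phi$ is satisfiable, and $\iota(G)\le(1-\gamma)m$ if $\Phi$ is $\gamma$-far.

Let $F^{\rm st}$ consist of all clauses $x\vee x'$ with $x$ and $x'$ in adjacent blocks. A point lies in $B_\varepsilon(F^{\rm st})$ exactly when the blocks having a coordinate below $\delta/2$ form an independent set. Put $q=(1-\delta/2)^M$ and $\lambda=1/q-1\ge e^{L/2}-1$. The volume is

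$$\ell^{\rm st}=q^N\sum_{S\text{ independent}}\lambda^{|S|}.$$

Take $V^{\rm st}=q^N\lambda^m$. If $\Phi$ is satisfiable, then $\ell^{\rm st}\ge V^{\rm st}$. If it is $\gamma$-far, then $\ell^{\rm st}\le(8\lambda^{-\gamma})^mV^{\rm st}\le e^{-2m}V^{\rm st}$ for large $L$.

### 5.2 Second function: the ramp

One extra variable lets the ramp imitate the step. Add a variable $z$, so that $n=NM+1$. Replace each clause $x\vee x'$ of $F^{\rm st}$ by the two clauses $x\vee x'\vee z$ and $x\vee x'\vee\bar z$. With $s=|y(z)-1/2|$, they say together that

$$g_\varepsilon(y(x))+g_\varepsilon(y(x'))\ge\min(1,s/\varepsilon).\tag{5}$$

For $s>0$, condition (5) implies the step clause $\max(y(x),y(x'))\ge1/2-\varepsilon$. For $s<\varepsilon$, it is implied by $\max(y(x),y(x'))\ge1/2-\varepsilon+s$. In the latter case the section at $s$ contains the set of Section 5.1, shrunk about the centre by the factor $1-s/\varepsilon$. The new formula $F$ therefore satisfies

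$$\ell^{\rm st}\ \ge\ \ell_\varepsilon(F)\ \ge\ 2\ell^{\rm st}\int_0^\varepsilon(1-s/\varepsilon)^{n-1}\,ds\ =\ \frac{2\varepsilon}{n}\,\ell^{\rm st}\ \ge\ \frac{\ell^{\rm st}}{2n}.$$

The proposition follows with $V=V^{\rm st}/(2n)$.

### 5.3 Third function: the power

Call the first $L$ variables of each block its *ports*. Let $F$ contain:

- all clauses $x\vee\bar x'$ with $x\ne x'$ in the same block;
- for each clause of $\Phi$, all clauses $x\vee x'\vee x''$ with one port from each of its three blocks;
- for each conflicting pair, all clauses $\bar x\vee\bar x'$ with one port from each of the two blocks.

Let $W\subset[0,1]^M$ be the set defined on one block by the clauses of the first kind. Let $W_1$, $W_0$ and $W_*$ be the subsets of $W$ where all ports lie in $[1/2,1]$, in $[0,1/2]$ and in $[1/6,5/6]$, respectively. With $v_0=M2^{1-M}$, the Appendix shows that

$$\operatorname{vol}W\le v_0,\qquad \operatorname{vol}W_0=\operatorname{vol}W_1\ge\frac{v_0}{e^{25}L^2},\qquad \operatorname{vol}W_*\le3e^{-L/24}v_0.\tag{6}$$

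Suppose $\Phi$ has a satisfying assignment. Place the blocks of true occurrences in $W_1$ and the other blocks in $W_0$. All clauses of $F$ then hold, so

$$\ell_\varepsilon(F)\ge V:=(v_0e^{-25}L^{-2})^N.$$

Now suppose $\Phi$ is $\gamma$-far, and let $\mathbf y\in B_\varepsilon(F)$. Since $g_\varepsilon(t)\le2t$, every clause of $F$ has a literal of value at least $1/6$. Apply this to the smallest port in each of the three blocks of a clause of $\Phi$. One of those blocks must have all its ports at least $1/6$. Select one such occurrence in each clause.

If two selected occurrences conflict, apply the same observation to their largest ports. One of the two blocks has all its ports at most $5/6$, and so lies in $W_*$. The selected occurrences with blocks outside $W_*$ can therefore all be made true at once. Hence at least $\gamma m$ blocks lie in $W_*$. Summing over the possible sets of such blocks and using (6), we obtain, for large $L$,

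$$\frac{\ell_\varepsilon(F)}V\le\Big[(2e^{25}L^2)^3\,(3e^{-L/24})^{\gamma}\Big]^m\le e^{-m}.$$

This completes the proof of Proposition 5.2. ∎

## 6 Conclusions and Further Research

For monotone, saturated constraints with negations, and unless NP = RP, smoothing makes the volume tractable exactly when it makes every constraint convex. The same condition decides, unconditionally, whether the random scan Gibbs sampler mixes rapidly from a warm start on all formulas of positive volume. For the three functions of [4], under Gap-ETH, polynomial time extends only a distance of order $(\log n)/n$ below the threshold.

Two questions remain open. The first is to classify formulas without negations, where Section 4.2 shows that the tractable class is larger. The second concerns formulas in which each variable occurs at most $d$ times. The bound $d$ in our constructions grows as the constraint approaches convexity, so for fixed $d$ the threshold may lie strictly below $\varepsilon_c$. Locating it would help explain the behaviour of SSM on sparse instances.

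## 7 Appendix: Volume Estimates for One Block

We prove (6). Put $p=1/(1-\delta)\in[1+\delta,2]$ and $g(t)=\min(1,(2t)^p)$. For $\mathbf y\in[0,1]^M$, let $s=\min_jy_j$ and $s'=1-\max_jy_j$. Since $g(t)+g(1-t)\ge1$ for all $t$,

$$W=\{\mathbf y:\ g(s)+g(s')\ge1\}.$$

The *range* of $\mathbf y$ is $1-s-s'$. Fixing the index and value of the smallest coordinate shows that the points of range at most $\omega$ have volume at most $M\omega^{M-1}$.

**The set $W$.** As $g(t)\le2t$, points of $W$ have range at most $1/2$. Hence $\operatorname{vol}W\le v_0$.

**The sets $W_0$ and $W_1$.** They are exchanged by $\mathbf y\mapsto\mathbf 1-\mathbf y$, so we treat $W_1$. Let $0<\tau\le L^{-2}$, and put $\tau'=\tau+2\delta/L$ and $u=2p\tau\le4/L^2$. Bernoulli's inequality gives $g(1/2-\tau)\ge1-u$. Convexity of $x\mapsto u^{1-x}$ on $[0,1/2]$ gives

$$u^{1-\delta}\le(1-2\delta)u+2\delta\sqrt u\le2\tau+4\delta/L=2\tau',$$

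so $g(\tau')\ge u$. It follows that $[1/2-\tau,\,1-\tau']^M\subset W$.

Choose a coordinate that is not a port and give it the value $1/2-\tau$. Let the other non-port coordinates vary in $(1/2-\tau,1-\tau']$, which has length $\frac12(1-4\delta/L)$. Let the ports vary in $[1/2,1-\tau']$, which has length at least $\frac12(1-4/L)$. All these points lie in $W_1$. The chosen coordinate is the unique minimum, so different choices give disjoint sets. Integrating over $\tau$ and using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get

$$\operatorname{vol}W_1\ge\frac{M-L}{L^2}\,2^{1-M}\Big(1-\frac{4\delta}L\Big)^M\Big(1-\frac4L\Big)^L\ge\frac{v_0}{2L^2}\,e^{-16}e^{-8}\ge\frac{v_0}{e^{25}L^2}.$$

**The set $W_*$.** If $s\le1/12$, the smallest coordinate is not a port. Once its index and value are fixed, the other non-port coordinates lie in an interval of length $1/2$, and the ports lie in $[1/6,7/12]$. This part of $W_*$ has volume at most $(5/6)^Lv_0$. The same bound holds for $s'\le1/12$.

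Suppose now that $s,s'>1/12$. We claim that $2(s+s')\ge1+\delta/12$. This is clear if $\max(s,s')\ge11/24$. Otherwise $g(t)\le2t\,(11/12)^\delta$ for $t\in\{s,s'\}$, and so

$$2(s+s')\ge(12/11)^\delta\ge1+\delta/12.$$

The range is thus at most $\frac12(1-\delta/12)$, and this part has volume at most $(1-\delta/12)^{M-1}v_0\le e^{-L/24}v_0$. Adding the three parts gives the last bound in (6). ∎
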